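# Align Language Models with Unmodeled Humans: What Density Estimation Buys in Offline Preference Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline preference finetuning is often kept safe by a penalty computed from the density of the training data. Standard guarantees take that density as known, and the two responses of a pair as independent draws from it. Neither premise holds for human-written responses with constructed counterparts. For bounded rewards in a known class, we determine which density is needed, how many samples suffice to replace it, and how much computation it saves.

First, we learn a surrogate density of *pairs* from $n$ unlabeled pairs of arbitrary law, with no model of the writers. One surrogate serves every reward and reward model in a finite class $\mathcal F$. With Bradley–Terry labels and a tuned penalty, it gives regret $O(\sqrt{(1+C)\log|\mathcal F|/n})$ against policies of coverage at most $C$, the rate obtained with the exact density. This construction is not computationally efficient.

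Second, when no density is supplied, polynomial-time finetuning with a single-policy coverage guarantee is possible if and only if the reward class is agnostically learnable in polynomial time. Here comparators must also be covered by a base model that can be sampled. Merely matching the humans is equally hard.

Third, we obtain an exact trichotomy for Boolean rewards that are learnable under label noise, listed candidate responses, and comparisons against templates of known reward. The pair density makes finetuning efficient. With only the response density, finetuning is equivalent to reliable learning. With no density, it is equivalent to agnostic learning.

## 1. Introduction

Organizations hold large archives of responses written by their staff, and they would like a language model trained on these archives to do better than the staff did. A model that departs too far from the archive, however, exploits the errors of its reward model. Wang and Ge (2026) address this tension for hotel review responses. They pair each human response with a constructed one, fit a variational density model to the human responses, and penalize outputs of low density. Their Theorem 3.4.3 states a *single-policy coverage* guarantee: the learned policy competes with any policy that the data cover well.

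That theorem concerns an idealization in which the density is exact and both responses of a pair are drawn from it independently. Three challenges separate it from the method. *First*, the pairs are dependent. Managers write with private information, and the constructed response can be generated from facts extracted from the human one. *Second*, no model class is known to contain the law of human writing, so the estimated density may remain far from the truth. *Third*, it is unclear why a density should be estimated at all, since pessimism over a confidence set of rewards achieves single-policy coverage without one.

We address all three. The right object is the density of pairs. Statistically, it can be replaced by a surrogate whose sample complexity depends only on the reward class. Computationally, it is valuable: without a density, finetuning is exactly as hard as agnostic learning.

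## 2. LITERATURE REVIEW

### 2.1 Offline Preference Finetuning

The inverse-density coverage coefficient of Wang and Ge (2026) comes from Gabbianelli et al. (2024). Huang et al. (2025) obtain the smaller $\chi^2$ coefficient with a $\chi^2$ penalty, assuming independent pairs from a known reference policy. Zhu et al. (2023) and Zhan et al. (2024) need no density, but optimize over confidence sets built from the labels. Our coverage coefficient is that of Zhan et al. (2024) with unrestricted test functions. It is an electrical energy in the comparison graph, a notion familiar in ranking (Hendrickx et al. 2019).

Our statistical result does not improve the rate of confidence-set methods. It shows that one density, fixed before any label is seen, achieves that rate for all rewards at once.

### 2.2 Imitation and Indistinguishability

Syed and Schapire (2007) and Joshi et al. (2025) match an arbitrary demonstrator using only a reward class. Our surrogate must also support safe improvement over the demonstrator. Its construction draws on outcome indistinguishability and omniprediction (Dwork et al. 2021, Gopalan et al. 2022), defensive forecasting (Vovk et al. 2005), and the Prod update (Cesa-Bianchi et al. 2007). Johnson et al. (2024) model pairs of responses to expose hidden information, for the purpose of quantifying uncertainty.

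### 2.3 Computational Learning Models

Agnostic learning (Kearns et al. 1994) permits arbitrary label noise, and reliable learning (Kalai et al. 2012) permits one-sided noise. Kalai and Kanade (2021) show that reliable learning is equivalent to selective prediction under covariate shift. Rohatgi and Foster (2025) identify minimal oracles for online exploration. We ask the analogous question for offline preferences.

The closest result is that of Casacuberta et al. (2026), who prove that multiaccuracy is equivalent to agnostic learning. One direction of our equivalence is in the same spirit. It starts from a one-sided guarantee on reward differences, so we prove it separately, using a level-set argument from multicalibration (Gopalan et al. 2022). The other direction combines the relative pessimism of Cheng et al. (2022) with Frank–Wolfe boosting.

## 3. PREFERENCE FINETUNING WITH EXACT, LEARNED AND ABSENT DENSITIES

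### 3.1 Overview

Table 1 summarizes the results. All proofs are in the Online Appendices.

Table 1. Challenges, gaps and contributions.

| Research Challenges | Research Gaps | Technical Contributions |
|---|---|---|
| Dependent pairs | Density penalties assume independent responses | A pair-density penalty, and a proof that single responses do not suffice (Section 3.2) |
| Unmodeled writers | The density is assumed accurate | One label-free surrogate for all rewards in a finite class (Section 3.3) |
| Purpose of density estimation | Its computational role is uncharacterized | Equivalences with agnostic learning and, for template comparisons, reliable learning (Section 3.4) |

### 3.2 A Constraint Based on the Density of Pairs

A prompt $x$ is drawn from an unknown distribution on a countable set and has a finite set $Y_x$ of admissible responses. A pair $(y,y')$ is drawn from an arbitrary law $M_x$ on $Y_x^2$, the *pair density*. The law $\mu_x$ of $y$ is the *response density*, or human policy. Data points are i.i.d., and rewards take values in $[0,1]$.

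For a function $u(x,y)$ and a policy $\pi$, write

$$\Delta u=u(x,y)-u(x,y'),\qquad V_u(\pi)=\mathbb E_x\mathbb E_{\pi_x}u,\qquad \mathcal E(u)=\mathbb E_x\mathbb E_{M_x}(\Delta u)^2 .$$

Under the true reward $f$, a Bradley–Terry label $b\in\{0,1\}$ has mean $\sigma(\Delta f)$, where $\sigma$ is the logistic function. The error of a reward model $g$ is $\mathcal E(f-g)$.

At one prompt, for a pair density $N$ and a response distribution $p$, define

$$c_N(p)=\sup_u\left\{2\mathbb E_pu-2\mathbb E_Nu(y)-\mathbb E_N(\Delta u)^2\right\}. \tag{1}$$

The *coverage coefficient* of $\pi$ is $C^\pi=\mathbb E_x\,c_{M_x}(\pi_x)$. Substituting $u/(2a)$ in Equation 1 gives, for all $u$ and $a>0$,

$$\mathbb E_pu\le \mathbb E_Nu(y)+a\,c_N(p)+\frac{\mathbb E_N(\Delta u)^2}{4a}. \tag{2}$$

The human policy has $C^\mu=0$. For independent pairs, $\mathbb E(\Delta u)^2=2\operatorname{Var}_\mu u$, so $C^\pi=\frac12\mathbb E_x\chi^2(\pi_x\|\mu_x)$. This is at most half the coefficient $\mathbb E_\pi[1/\mu]$ of Wang and Ge (2026).

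As a supremum of linear functions, $c_N(p)$ is jointly convex in $(N,p)$. Suppose the two responses are i.i.d. from $\mu_k$ given a hidden context $k$. Then the mixture over $k$ of policies $\pi_k$ has coefficient at most $\frac12\mathbb E\chi^2(\pi_k\|\mu_k)$.

Given a pair density $N$, a reward model $g$ and a weight $\lambda>0$, the constrained policy is

$$\hat\pi[N,g,\lambda]_x=\arg\max_p\left\{\mathbb E_p\,g(x,\cdot)-\lambda\,c_{N_x}(p)\right\}. \tag{3}$$

The maximizer exists and is unique (Lemma A-5-1).

**Proposition 3.2.1.** For all rewards $f,g$, all $\lambda>0$ and all policies $\pi$,

$$V_f(\pi)-V_f(\hat\pi[M,g,\lambda])\le\lambda C^\pi+\frac{\mathcal E(f-g)}{4\lambda}.$$

Information about single responses cannot play the same role.

**Proposition 3.2.2.** Consider a rule whose only inputs are a reward model $g$ and either (a) the exact response density, or (b) $n$ prompts with one human response each. On some instance with $\mathcal E(f-g)=0$, its expected regret against a policy with $C^\pi\le1/2$ is at least $1/5$. In case (b), the instance has independent pairs.

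### 3.3 Learning a Surrogate Density without a Model of the Writers

An arbitrary $M$ cannot be estimated accurately, since prompts need never repeat. The next theorem shows that Equation 3 does not need an accurate estimate.

**Theorem 3.3.1.** Let $\mathcal F$ be a finite reward class, let $\Lambda\subset(0,1]$ be finite, and put $\Gamma=\log(|\mathcal F|^2|\Lambda|/\delta)$. From $n$ unlabeled pairs of arbitrary law, Algorithm 1 constructs a pair density $\hat M$ with the following property. With probability at least $1-\delta$, simultaneously for all $f,g\in\mathcal F$, all $\lambda\in\Lambda$ and all policies $\pi$,

$$V_f(\pi)-V_f(\hat\pi[\hat M,g,\lambda])\le\lambda(4C^\pi+1)+\frac{2\mathcal E(f-g)}{\lambda}+\frac{144\,\Gamma}{n\lambda}.$$

Suppose the same pairs carry Bradley–Terry labels from $f\in\mathcal F$, and $g$ is the maximum likelihood estimate in $\mathcal F$. Then, with probability at least $1-2\delta$, the regret is at most $\lambda(4C^\pi+1)+248\,\Gamma/(n\lambda)$.

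*Remarks*: Both $C^\pi$ and $\mathcal E$ refer to the *true* law $M$, and the bound does not depend on the number of responses. Against policies with $C^\pi\le C$, the single weight $\lambda=\min\{1,\sqrt{\Gamma/((1+C)n)}\}$ gives regret $O(\sqrt{(1+C)\log(|\mathcal F|/\delta)/n})$. Huang et al. (2025) obtain this rate with the exact density and independent pairs. Algorithm 1 enumerates the rewards and the responses, so the theorem concerns samples rather than running time.

### 3.4 The Computational Value of a Density

We now encode each response, together with the relevant part of its prompt, as a string $z\in\{0,1\}^d$. The reward is $f(z)$ for some $f$ in a class $\mathcal F=\mathcal F_d$. The learner and its output policy may sample admissible responses from a base model $\pi_0$, which need not resemble $\mu$.

An algorithm is *efficient* if it runs in time polynomial in $d$, the prompt length, $1/\varepsilon$ and the parameter $K$ below, and succeeds with probability at least $1-\varepsilon$. Its output is a circuit, which may be randomized. Logistic and exponential functions are evaluated with exponentially small error, which we suppress.

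An **aligner** receives Bradley–Terry labeled pairs of arbitrary law and returns a policy $\hat\pi$ such that

$$V_f(\pi)-V_f(\hat\pi)\le\varepsilon(1+C^\pi)\quad\text{for every policy }\pi\le K\pi_0. \tag{4}$$

If each prompt lists all its admissible responses and there are at most $K$, we take $\pi_0$ uniform. Every policy then qualifies.

An **agnostic learner** receives examples $(z,\ell)$ of arbitrary law, with $\ell=\pm1$. It returns a $[0,1]$-valued function $h$, not necessarily in $\mathcal F$, with $\mathbb E[\ell h(z)]\ge\sup_{f\in\mathcal F}\mathbb E[\ell f(z)]-\varepsilon$.

**Theorem 3.4.1.** For every class $\mathcal F$ of $[0,1]$-valued rewards, the following are equivalent when no density is supplied.

1. Some efficient algorithm achieves $V_f(\hat\pi)\ge V_f(\mu)-\varepsilon$ on all instances with two listed candidates per prompt and independent labeled pairs.
2. $\mathcal F$ has an efficient agnostic learner.
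3. $\mathcal F$ has an efficient aligner.

*Remarks*: The reward is correctly specified, yet the problem is as hard as learning with arbitrary labels. The arbitrary behavior of the writers plays the role of label noise. The theorem also amplifies guarantees: an algorithm that merely matches the humans yields one that competes with every covered policy.

To separate the two kinds of density, consider **template instances**. Here $\mathcal F$ is Boolean and contains both constants. Each prompt lists its admissible responses, at most $K$ in number. Each is either a string $z$ with reward $f(z)$ or a *template* with a displayed reward $t\in[0,1]$. Every pair either contains a template or repeats one response.

Call $\mathcal F$ *noise-tolerant* if it is efficiently PAC learnable when labels are flipped independently with probability $9/20$. This expresses that fitting the reward model is easy.

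Call $\mathcal F$ *reliably learnable* if the following task, and its mirror image with $0$ and $1$ exchanged, can be solved efficiently. Given examples $(z,\ell)$ of arbitrary law with $\ell\in\{0,1\}$, find a Boolean $h$ such that

$$\Pr[h=0,\ell=1]\le\varepsilon,\qquad \Pr[h=1,\ell=0]\le\varepsilon+\min_{f\in\mathcal F:\ \Pr[f=0,\ell=1]=0}\Pr[f=1,\ell=0].$$

**Theorem 3.4.2.** Let $\mathcal F$ be noise-tolerant, and consider template instances.

(a) If the pair density can be queried, an efficient aligner exists.

(b) If only the response density can be queried, an efficient aligner exists if and only if $\mathcal F$ is reliably learnable.

(c) If no density is supplied, an efficient aligner exists if and only if $\mathcal F$ has an efficient agnostic learner.

## 4. APPLICATION TO CHECKLIST REWARDS

Wang and Ge (2026) construct responses by requiring some cues and forbidding others. Suppose a response is rewarded exactly when it satisfies an unknown checklist of this kind, that is, a conjunction of literals over $d$ cues.

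Conjunctions are noise-tolerant (Angluin and Laird 1988). Learning them efficiently, either reliably (Kalai and Kanade 2021) or agnostically (Kearns et al. 1994), would give a polynomial-time PAC learner for DNF formulas. No such learner exists if local pseudorandom generators with arbitrary polynomial stretch exist (Daniely and Vardi 2021). Under that assumption, Theorems 3.4.1 and 3.4.2 give Table 2.

Table 2. Finetuning for checklist rewards on template instances.

| Density supplied | Matching the humans | Single-policy coverage guarantee |
|---|---|---|
| Pair density | Polynomial time | Polynomial time |
| Response density | Polynomial time, by sampling $\mu$ | Not polynomial time |
| None | Not polynomial time | Not polynomial time |

Since $\log|\mathcal F|=O(d)$, Theorem 3.3.1 gives polynomial sample complexity in every cell. The obstacles are purely computational.

## 5. CONCLUSION AND DISCUSSION

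### 5.1 Research Contribution

This paper makes three contributions. (1) A density penalty can attain single-policy coverage for arbitrary writers and arbitrarily dependent pairs, given a finite reward class. (2) Without a density, efficient finetuning is equivalent to efficient agnostic learning. (3) For template comparisons, the response density reduces the requirement exactly to reliable learning, and the pair density leaves only the task of fitting the reward.

### 5.2 Practical Implication

When one response is constructed from another, the density model should describe both. It should be judged by tests derived from the reward class, since closeness to the true law is unnecessary. Pairs generated by a known model also have a computational advantage over archived pairs with the same coverage.

### 5.3 Future Work

The middle level of the trichotomy is characterized only for Boolean rewards and template comparisons. We have not shown that levels (b) and (c) differ for some noise-tolerant class. It also remains open which reward classes admit an efficient version of the label-free surrogate.

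# Online Appendix A-1

This appendix proves the propositions of Section 3.2. The supporting lemma is in Online Appendix A-5.

*Proof of Proposition 3.2.1.* Fix a prompt and take $v$ from Lemma A-5-1 with $N=M_x$. Put $e=f-g$ and $u=v+e$. Then $u\ge f$, with equality on the support of $\hat\pi$. By Equation 2 with $a=\lambda$, and Equation 9,

$$\mathbb E_\pi f-\mathbb E_{\hat\pi}f\le\lambda c_N(\pi)+\frac{\mathbb E_N[(\Delta u)^2-2\Delta v\,\Delta u]}{4\lambda}=\lambda c_N(\pi)+\frac{\mathbb E_N[(\Delta e)^2-(\Delta v)^2]}{4\lambda}.$$

Drop the negative term and average over prompts. ∎

*Proof of Proposition 3.2.2.* Let the responses be $0$ and $1$, and let $g(y)=y$. Let $p$ be the overall probability that the rule's policy outputs $1$.

In the first instance, pairs are independent and uniform, and $f=g$. Always answering $1$ has $C^\pi=1/2$, and the regret against it is $1-p$. In the second instance, $y=y'$ is uniform and $f=1-g$. The regret against $\mu$ is $p-1/2$. Both instances have $\mathcal E(f-g)=0$ and the same response density. The regrets sum to $1/2$, which proves (a).

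For (b), use $10n^2$ equally likely prompts. In the second instance, fix one uniformly random human response for each prompt. Then $\mu$ is deterministic, so the pairs are independent, and $V_f(\mu)$ has mean $1/2$. The two samples can be coupled to agree unless a prompt repeats, which has probability at most $1/10$. The expected regrets therefore sum to at least $2/5$. ∎

# Online Appendix A-2

This appendix proves Theorem 3.3.1.

For each index $j=(f,g,\lambda)$, put $e=f-g$ and $\eta_j=\lambda/72$. There are $J=|\mathcal F|^2|\Lambda|$ indices. At a given prompt, for a function $v$ with $g\le v\le1$, define the test

$$T_j(v;y,y')=v(y)+e(y)+\frac{(\Delta v)^2}{4\lambda}-\frac{(\Delta e)^2}{\lambda}.$$

**Algorithm 1** Surrogate pair density

1. Set $w_{1,j}=1$ for all $j$.
2. For $t=1,\dots,n$:
   - At every prompt, fix a saddle point $(N_t,(v_{t,j})_j)$ of $\sum_jw_{t,j}\eta_j\,\mathbb E_NT_j(v_j)$, maximizing over pair densities $N$ and minimizing over the $v_j$.
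   - Define $G_{t,j}(x,y,y')=T_j(v_{t,j};y,y')-\mathbb E_{N_t}T_j(v_{t,j})$.
   - Set $w_{t+1,j}=w_{t,j}\,(1+\eta_jG_{t,j}(x_t,y_t,y'_t))$, using the $t$-th data point.
3. Return $\hat M=\frac1n\sum_tN_t$.

The saddle point exists by the minimax theorem: the objective is continuous, linear in $N$ and convex in the $v_j$, on compact convex sets. While the weights are positive, each $v_{t,j}$ minimizes the function $O_{N_t}$ of Lemma A-5-1. Write $\Phi(N)=\min_vO_N(v)$, suppressing the index $j$.

*Step 1: size of the tests.* For fixed $t$ and $j$, put

$$A=\frac{(\Delta v_t)^2}{4\lambda},\qquad B=\frac{(\Delta e)^2}{\lambda},\qquad \bar B=\mathbb E_{N_t}B,\qquad S_t=A+B+\bar B\le\frac9\lambda .$$

Then

$$G_t=(v_t+e)(y)-\left[\Phi(N_t)+\mathbb E_{N_t}e(y)\right]+A-B+\bar B .$$

The first term equals $f+v_t-g$ and lies in $[0,2]$. So does the bracket, because $\mathbb E_Ng(y)\le\Phi(N)\le O_N(1)=1$. Hence $|G_t|\le2+S_t$ and $|\eta G_t|\le11/72$. By induction, all weights stay positive. Moreover, $G_t^2\le8+18S_t/\lambda$, so

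$$2\eta G_t^2\le\tfrac29\lambda+\tfrac12S_t. \tag{5}$$

*Step 2: the tests are passed on average.* Optimality of $N_t$ against point masses gives $\sum_jw_{t,j}\eta_jG_{t,j}\le0$ at every pair. The total weight therefore never increases, and $\prod_t(1+\eta G_t)\le J$ along the data, for every index.

Let $\mathbb E_t$ denote expectation over the $t$-th data point given the earlier ones. Since $(1+a)^{-1}\le1-a+2a^2$ for $|a|\le1/2$, the products

$$\prod_{s\le t}\frac{\exp(\eta\,\mathbb E_sG_s-2\eta^2\,\mathbb E_sG_s^2)}{1+\eta G_s}$$

form a nonnegative supermartingale starting at $1$. By Markov's inequality and a union bound, with probability at least $1-\delta$ every index satisfies

$$\sum_t\mathbb E_t[\eta G_t-2\eta^2G_t^2]\le\log(J/\delta)+\log J\le2\Gamma .$$

Together with Equation 5, this gives

$$\frac1n\sum_t\mathbb E_t\left[G_t-\tfrac12S_t\right]\le\tfrac29\lambda+\frac{144\,\Gamma}{n\lambda}. \tag{6}$$

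*Step 3: value of the learned policy.* At a fixed prompt, define $\Psi(N)=\Phi(N)+\mathbb E_N[e(y)-B/4]$. It is concave, because $\Phi$ is a minimum of linear functions. For $\hat\pi=\hat\pi[N,g,\lambda]$ and a minimizer $v$ of $O_N$, Equation 9 gives

$$\mathbb E_{\hat\pi}f=\mathbb E_{\hat\pi}(v+e)=\mathbb E_N\left[(v+e)(y)+\frac{(\Delta v)^2+\Delta v\,\Delta e}{2\lambda}\right]\ge\Psi(N).$$

The last step uses $2\Delta v\,\Delta e\ge-(\Delta v)^2-(\Delta e)^2$. By concavity,

$$V_f(\hat\pi[\hat M,g,\lambda])\ge\frac1n\sum_t\mathbb E_x\Psi(N_t). \tag{7}$$

*Step 4: value of the comparator.* Apply Equation 2 with $N=M_x$, $u=v_t+e\ge f$ and $a=4\lambda$. Since $(\Delta u)^2/(16\lambda)\le A/2+B/8$,

$$\mathbb E_\pi f\le4\lambda\,c_{M_x}(\pi)+\mathbb E_{M_x}\left[T(v_t)-\tfrac12A+\tfrac98B\right].$$

Subtract $\Psi(N_t)=\mathbb E_{N_t}T(v_t)+\frac34\bar B$ to obtain

$$\mathbb E_\pi f-\Psi(N_t)\le4\lambda\,c_{M_x}(\pi)+\mathbb E_{M_x}\left[G_t-\tfrac12S_t+\tfrac{13}8B\right].$$

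Average over $x$ and $t$, and use Equations 6 and 7. This proves the first claim.

*Step 5: maximum likelihood.* Let $H^2(g)$ be the mean over pairs of $\sum_b(\sqrt{P_g(b)}-\sqrt{P_f(b)})^2$, where $P_g$ is the label law under $g$. Apply Markov's inequality to the square root of the likelihood ratio. The probability that $g$ has likelihood at least that of $f$ is then at most $e^{-nH^2(g)/2}$.

With probability at least $1-\delta$, the maximizer therefore has $H^2(g)\le2\Gamma/n$. We have $H^2(g)\ge\mathbb E(\sigma(\Delta f)-\sigma(\Delta g))^2$, and $(\sigma')^2\ge1/26$ on $[-1,1]$. Thus $\mathcal E(f-g)\le52\,\Gamma/n$. The first claim is uniform in $g$, so the second follows. ∎

# Online Appendix A-3

This appendix proves Theorem 3.4.1. Statement 3 implies statement 1 because $C^\mu=0$.

**Statement 1 implies statement 2.** Fix a law of $(z,\ell)$, a number $\alpha\le1/6$ with $1/\alpha$ an integer, and an $f\in\mathcal F$ whose correlation $\mathbb E[\ell f]$ is within $\alpha$ of the supremum. We maintain a function $\psi$ with values in $\{0,\alpha,\dots,1\}$, starting from $\psi=0$, and call its level sets *cells*. Put

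$$\kappa=\mathbb E\left[\operatorname{Cov}(\ell,f(z)\mid\psi(z))\right].$$

*Step 1: small covariance gives a good hypothesis.* Since $0\le f\le1$,

$$\mathbb E[\ell f]\le\kappa+\sum_{\text{cells }I}\left(\mathbb E[\ell\,\mathbf 1_{z\in I}]\right)_+ .$$

Let $h$ be the indicator of the cells where the empirical mean of $\ell\,\mathbf 1_{z\in I}$ is positive, computed from $4\alpha^{-4}$ fresh examples. There are at most $2/\alpha$ cells, and each estimate has mean absolute error at most $\alpha^2/2$. So the deficit $\mathbb E[\ell f]-\mathbb E[\ell h]$ has expectation at most $\kappa+\alpha$.

*Step 2: a simulated writer.* Draw $(z,\ell)$ and a list $W$ of $2\alpha^{-2}$ further examples. The *partner* $(z',\ell')$ is the first member of $W$ in the cell of $z$, or $(z,\ell)$ itself if there is none. The latter event has probability at most $\alpha$, since $p(1-p)^m\le1/m$. The pair $(z,z')$ is exchangeable, and $\psi(z)=\psi(z')$.

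The prompt lists $z$ and $z'$, followed by a uniformly random $k$-bit tag. The writer chooses the candidate with the larger label, breaking ties at random. Encode a choice by $s=+1$ for the first candidate and $s=-1$ for the second. Any chooser then has value

$$\mathbb Ef(z)+\tfrac12\,\mathbb E[s\,(f(z)-f(z'))].$$

For the writer,

$$\mathbb E[s\,(f(z)-f(z'))]=\tfrac12\,\mathbb E[(\ell-\ell')(f(z)-f(z'))]\ge\kappa-\alpha .$$

Run the algorithm of statement 1 with accuracy $\varepsilon=\alpha/6$ on independent simulated prompts. Each training pair repeats the writer's choice and has a fair coin as its label.

To see that the guarantee applies, fix the writer's choice at every prompt in advance, independently, from its conditional law. Each resulting $\mu$ is deterministic, so its pairs are independent and its labels are fair coins. Averaged over $\mu$, the sample agrees with the simulation unless a tag repeats. Choose $k$ so that this has probability at most $\varepsilon$, which is possible because the sample size is polynomial in $k$.

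The value of a policy does not depend on $\mu$, and the mean of $V_f(\mu)$ is the simulated writer's value. The expected shortfall is thus at most $3\varepsilon$, counting accuracy, failure and repeated tags. So the learned choice $\hat s$ satisfies, in expectation over the run,

$$\mathbb E[\hat s(z,z')\,(f(z)-f(z'))]\ge\kappa-2\alpha. \tag{8}$$

*Step 3: the update.* Freeze a fresh list $W$, a fresh tag and the policy's coins. With $z'$ the partner of $z$, define

$$D(z)=\tfrac12\left[\hat s(z,z')-\hat s(z',z)\right]\in\{-1,0,1\}.$$

Let $\psi^+$ be $\psi+\alpha D$ clipped to $[0,1]$. By exchangeability and $\psi(z)=\psi(z')$, the expectation of $2D(z)(f-\psi)(z)$ equals the left side of Equation 8. Clipping does not increase the distance to $f$. In the $L_2$ norm of the law of $z$, we obtain

$$\mathbb E\|f-\psi^+\|^2\le\|f-\psi\|^2-\alpha\kappa+3\alpha^2 .$$

Sum this over $\alpha^{-2}$ rounds. A uniformly random round has $\mathbb E\kappa\le4\alpha$, so its hypothesis from Step 1 has expected deficit at most $5\alpha$. The deficit is at least $-1$, so it is at most $6\alpha$ with probability at least $\alpha/2$.

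Repeat $O(\alpha^{-1}\log(1/\alpha))$ times and select on fresh data. This yields an agnostic learner with error and failure probability $O(\alpha)$. Each round adds only a lookup table and two copies of the policy circuit to $\psi$, so the running time is polynomial.

**Statement 2 implies statement 3.** Put $\lambda=\varepsilon/3$ and $m=\lceil K\log(1/\lambda)\rceil+1$. We construct $[0,1]$-valued functions $h_1,\dots,h_R$, where $R=\lceil2\lambda^{-2}\log m\rceil$. Policy $\pi_t$ draws $m$ responses from $\pi_0$ and selects $y$ among them with probability proportional to $\exp(\lambda\sum_{s<t}h_s(y))$. The output $\hat\pi$ is the uniform mixture of the $\pi_t$.

Let $\mathcal L$ be the population logistic loss on labeled pairs, and define the convex objective

$$\mathcal J_t(h)=\mathcal L(h)/\lambda+V_h(\pi_t)-V_h(\mu).$$

*Step 1: finding $h_t$ with $\mathcal J_t(h_t)\le\mathcal J_t(f)+\lambda$.* With $\tilde y\sim\pi_t$, the derivative at $h$ in direction $u$ is

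$$\mathcal J_t'(h)[u]=\mathbb E\left[\frac{\sigma(\Delta h)-b}{\lambda}\,(u(y)-u(y'))+u(\tilde y)-u(y)\right].$$

This has the form $\mathbb E\sum_{i=1}^4a_iu(z_i)$, where the $(a_i,z_i)$ can be sampled and $|a_i|\le1/\lambda$. Choose $i$ uniformly, and give $z=z_i$ a label $\ell=\pm1$ of mean $-\lambda a_i$. Then $\mathbb E[\ell u(z)]=-\frac\lambda4\mathcal J_t'(h)[u]$.

With accuracy $\lambda^2/16$, the agnostic learner returns a function $q$ such that

$$\mathcal J_t'(h)[q-h]\le\mathcal J_t'(h)[f-h]+\lambda/4\le\mathcal J_t(f)-\mathcal J_t(h)+\lambda/4 .$$

The second derivative of $\mathcal J_t$ along $q-h$ is at most $1/\lambda$. Replace $h$ by $(1-\gamma)h+\gamma q$, with $\gamma=\lambda^2/2$. The gap $X=\mathcal J_t(h)-\mathcal J_t(f)$ becomes at most $(1-\gamma)X+\gamma\lambda/2$.

At $h=0$ the gap is at most $2/\lambda$, so $\lceil\gamma^{-1}\log(4/\lambda^2)\rceil$ steps suffice. We run each call with a parameter small enough that all calls succeed with probability at least $1-\varepsilon$.

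*Step 2: the regret.* Put $e=f-h_t$. Since $\sigma'\ge2/11$ on $[-1,1]$, we have $\mathcal L(h_t)-\mathcal L(f)\ge\mathcal E(e)/11$. Step 1 and Equation 2 with $a=3\lambda$ give, respectively,

$$V_e(\mu)-V_e(\pi_t)\le\lambda-\frac{\mathcal E(e)}{11\lambda},\qquad V_e(\pi)-V_e(\mu)\le3\lambda C^\pi+\frac{\mathcal E(e)}{12\lambda}.$$

Adding them yields

$$V_f(\pi)-V_f(\pi_t)\le V_{h_t}(\pi)-V_{h_t}(\pi_t)+\lambda+3\lambda C^\pi .$$

On each list of $m$ responses, exponential weights has average regret at most $\log m/(\lambda R)+\lambda/8\le\lambda$ against the best member (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). If $\pi\le K\pi_0$, rejection sampling extracts a draw from $\pi$ out of the list, except with probability $(1-1/K)^m\le\lambda$.

Hence $V_{h_t}(\pi)-V_{h_t}(\pi_t)$ averages to at most $2\lambda$ over $t$. The total regret is at most $3\lambda(1+C^\pi)$, which is Equation 4. ∎

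# Online Appendix A-4

This appendix proves Theorem 3.4.2. Extend each reward to templates by their displayed values. Put $\beta=\varepsilon^2/(8K)$.

Call a pair *informative* if it contains a string and a template, and let $P$ be the law of the string in such a pair. By sampling, we can certify either that informative pairs have probability at most $\beta$ (the *rare case*), or that they have probability at least $\beta/2$.

In an informative pair, let $b$ indicate that the string wins, and put

$$\xi=\frac{2b-\sigma(-t)-\sigma(1-t)}{\sigma(1-t)-\sigma(-t)}.$$

Then $|\xi|\le10$ and $\xi$ has conditional mean $2f(z)-1$. A bit of mean $1/2+\xi/20$ is therefore $f(z)$ flipped with probability $9/20$. Outside the rare case, noise tolerance yields a Boolean $\hat f$ with any prescribed inverse-polynomial error under $P$.

**Part (a).** Let $g$ equal the displayed value on templates. On strings, let it equal $\hat f$, learned to error $\beta$, or $0$ in the rare case. Only informative pairs contribute to the error, so $\mathcal E(f-g)\le\beta$. Proposition 3.2.1 with $\lambda=\varepsilon$ gives Equation 4. By Lemma A-5-1, the policy is computed from a convex quadratic program in at most $K$ variables.

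**Part (b), sufficiency.** We use Theorem 1 of Kalai and Kanade (2021), which gives the following for a reliably learnable class. A polynomial-time algorithm takes examples from $P$ labeled by $f$ and unlabeled examples from any law $Q$. With probability at least $1-\beta$, it returns $h$ with values in $\{0,1,\perp\}$ such that

$$\Pr_Q[h=1-f]\le\beta,\qquad\Pr_P[h=\perp]\le\beta .$$

Let $Q$ be the law of a uniformly chosen string candidate of a random prompt, or a dummy string if there is none. If the algorithm uses $m$ labeled examples, label fresh draws from $P$ with an $\hat f$ of error $\beta/m$. All labels are then correct with probability at least $1-\beta$. In the rare case take $h\equiv\perp$.

Call a candidate *certified* if it is a template or $h\ne\perp$. The policy draws $y\sim\mu_x$. If $y$ is certified, it returns the certified candidate of highest predicted reward. Otherwise it returns $y$.

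With probability at least $1-K\beta$ over the prompt, $h$ mislabels no candidate. At such a prompt, let $u(y)$ be the true reward of the response returned after drawing $y$. At other prompts put $u\equiv1$. Then $u\ge f$ and $V_u(\mu)\le V_f(\hat\pi)+K\beta$.

Also, $\Delta u=0$ except on informative pairs whose string is uncertified, so $\mathcal E(u)\le\beta$. Equation 2 with $a=\varepsilon$ gives

$$V_f(\pi)\le V_f(\hat\pi)+K\beta+\varepsilon C^\pi+\beta/(4\varepsilon),$$

which implies Equation 4.

**Part (b), necessity.** Let $\mathcal D$ be a law of $(z,\ell)$, and let $f^*$ attain the minimum in the definition of reliable learning. Fix a small $w\le1/2$ and put $\gamma=w^2$. Sampling certifies either $\Pr[\ell=1]\le2w$, in which case we output $h\equiv0$, or $\Pr[\ell=1]\ge w$.

In the latter case, a prompt lists a string $z$ and a template of reward $t=1-\gamma$. The response density always puts mass $\gamma$ on $z$, so we can answer queries to it. Data are generated through one of two hidden branches:

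- With probability $1-w$, draw $z$ from $\mathcal D$ conditioned on $\ell=1$, and draw two independent responses from $\mu$.
- With probability $w$, draw $z$ from $\mathcal D$, and repeat one response drawn from $\mu$.

In the first branch $f^*(z)=1$. The labels can therefore be simulated, and the data have the same law under $f^*$ and under the constant $1$.

Let $\pi^\circ$ be the mixture that chooses $z$ in the first branch and follows $\mu$ in the second. Convexity of Equation 1 gives $1+C^{\pi^\circ}\le1/\gamma$. Run the aligner with accuracy $\gamma^3$. With probability at least $1-2\gamma^3$, its regret against $\pi^\circ$ is at most $\gamma^2$ under both rewards. Let $p(z)$ be the probability that its policy chooses $z$.

Under $f^*$, the comparator has value at least $t-\gamma$. The learned policy has value at most $t+\gamma-(1-\gamma)w\,\mathbb E_{\mathcal D}[p\,\mathbf 1_{f^*=0}]$. Hence

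$$\mathbb E_{\mathcal D}[p\,\mathbf 1_{f^*=0}]\le6w .$$

Under the constant $1$, the comparator has value at least $t+(1-w)\gamma$. The learned policy has value at most $t+\gamma\left((1-w)\,\mathbb E_{\mathcal D}[p\mid\ell=1]+w\right)$. Hence

$$\mathbb E_{\mathcal D}[1-p\mid\ell=1]\le4w .$$

Freeze the policy's coins, and let $h(z)$ indicate that it chooses $z$. By Markov's inequality, $\Pr[h=0,\ell=1]$ and $\Pr[h=1,f^*=0]$ are both at most $\sqrt w$, except with probability $10\sqrt w$. Moreover,

$$\Pr[h=1,\ell=0]\le\Pr[f^*=1,\ell=0]+\Pr[h=1,f^*=0].$$

This solves the first reliable learning task.

For the mirror task, give the template reward $\gamma$ and mass $\gamma$, condition the first branch on $\ell=0$, and let $p$ be the probability of choosing the template. The gain from choosing it is $\gamma-f=(1-f)-(1-\gamma)$. The same calculation therefore applies to $1-f^*$.

**Part (c).** The reduction from statement 1 to statement 2 in Online Appendix A-3 uses only repeated pairs, so it produces template instances. This proves necessity.

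Conversely, an agnostic learner for $\mathcal F$ extends to templates. Replace each template example by a dummy string with a fair random label, run the learner, and output the displayed value on templates. Theorem 3.4.1 applied to the extended class gives an aligner. ∎

# Online Appendix A-5

This appendix contains the supporting lemma used above.

**Lemma A-5-1.** Fix a prompt, a pair density $N$, a reward model $g$ and $\lambda>0$. Let $v$ minimize

$$O_N(v)=\mathbb E_N\left[v(y)+\frac{(\Delta v)^2}{4\lambda}\right]\quad\text{over }g\le v\le1 .$$

Then Equation 3 has a unique maximizer $\hat\pi$. It is supported on $\{v=g\}$ and satisfies, for every function $u$,

$$\mathbb E_{\hat\pi}u=\mathbb E_N\left[u(y)+\frac{\Delta v\,\Delta u}{2\lambda}\right]. \tag{9}$$

*Proof.* Truncating a function at $1$ does not increase $O_N$, so $v$ also minimizes $O_N$ subject only to $v\ge g$. Define $\hat\pi$ as the gradient of $O_N$ at $v$, which is Equation 9. First-order optimality shows that $\hat\pi\ge0$ and that $\hat\pi$ vanishes where $v>g$. Taking $u\equiv1$ shows that its total mass is $1$.

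For any distribution $p$, Equation 2 with $u=v$ and $a=\lambda$ gives

$$\mathbb E_pg-\lambda c_N(p)\le\mathbb E_pv-\lambda c_N(p)\le O_N(v).$$

By Equation 9,

$$c_N(\hat\pi)=\sup_u\mathbb E_N\left[\frac{\Delta v\,\Delta u}{\lambda}-(\Delta u)^2\right]=\frac{\mathbb E_N(\Delta v)^2}{4\lambda^2},\qquad \mathbb E_{\hat\pi}g=\mathbb E_N\left[v(y)+\frac{(\Delta v)^2}{2\lambda}\right].$$

So $\hat\pi$ attains the upper bound $O_N(v)$. If $p$ also attains it, then $v/(2\lambda)$ attains the supremum in Equation 1. The stationarity condition for that supremum is Equation 9 with $p$ in place of $\hat\pi$. Hence $p=\hat\pi$. ∎

## References

Angluin D, Laird P (1988) Learning from noisy examples. *Machine Learning* 2.

Casacuberta S, Gopalan P, Kanade V, Reingold O, Stavropoulos K, Tankala P (2026) Agnostic learning by imitating. arXiv:2611.05346.

Cesa-Bianchi N, Lugosi G (2006) *Prediction, Learning, and Games*. Cambridge University Press.

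Cesa-Bianchi N, Mansour Y, Stoltz G (2007) Improved second-order bounds for prediction with expert advice. *Machine Learning* 66.

Cheng CA, Xie T, Jiang N, Agarwal A (2022) Adversarially trained actor critic for offline reinforcement learning. *ICML*.

Daniely A, Vardi G (2021) From local pseudorandom generators to hardness of learning. *COLT*.

Dwork C, Kim MP, Reingold O, Rothblum GN, Yona G (2021) Outcome indistinguishability. *STOC*.

Gabbianelli G, Neu G, Papini M (2024) Importance-weighted offline learning done right. *ALT*.

Gopalan P, Kalai AT, Reingold O, Sharan V, Wieder U (2022) Omnipredictors. *ITCS*.

Hendrickx JM, Olshevsky A, Saligrama V (2019) Graph resistance and learning from pairwise comparisons. *ICML*.

Huang A, Zhan W, Xie T, Lee JD, Sun W, Krishnamurthy A, Foster DJ (2025) Correcting the mythos of KL-regularization. *ICLR*.

Johnson DD, Tarlow D, Duvenaud D, Maddison CJ (2024) Experts don't cheat: Learning what you don't know by predicting pairs. *ICML*.

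Joshi N, Li G, Bhandari S, Kasiviswanathan SP, Ma C, Srebro N (2025) Learning to answer from correct demonstrations. arXiv:2510.15464.

Kalai AT, Kanade V (2021) Efficient learning with arbitrary covariate shift. *ALT*. arXiv:2102.07802.

Kalai AT, Kanade V, Mansour Y (2012) Reliable agnostic learning. *Journal of Computer and System Sciences* 78.

Kearns M, Schapire R, Sellie L (1994) Toward efficient agnostic learning. *Machine Learning* 17.

Rohatgi D, Foster DJ (2025) Necessary and sufficient oracles: Toward a computational taxonomy for reinforcement learning. *COLT*.

Syed U, Schapire R (2007) A game-theoretic approach to apprenticeship learning. *NeurIPS*.

Vovk V, Takemura A, Shafer G (2005) Defensive forecasting. *AISTATS*.

Wang Y, Ge Y (2026) Align generative artificial intelligence with human preferences: A novel large language model fine-tuning method for online review management. arXiv preprint.

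Zhan W, Uehara M, Kallus N, Lee JD, Sun W (2024) Provable offline preference-based reinforcement learning. *ICLR*.

Zhu B, Jordan MI, Jiao J (2023) Principled reinforcement learning with human feedback from pairwise or K-wise comparisons. *ICML*.
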